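\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\evec}{\mathbf{e}}
\newcommand{\uvec}{\mathbf{u}}
\newcommand{\vvec}{\mathbf{v}}
\newcommand{\wvec}{\mathbf{w}}
\newcommand{\xvec}{\mathbf{x}}
\newcommand{\yvec}{\mathbf{y}}
\newcommand{\Uvec}{\mathbf{U}}
\newcommand{\Xvec}{\mathbf{X}}
\newcommand{\Yvec}{\mathbf{Y}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\ks}{k_\sigma}
\newcommand{\gs}{\gamma_\sigma}
\newcommand{\cx}{\mathsf{C}}
\newcommand{\cxn}{\mathsf{C}_n}
\newcommand{\mx}{\mathsf{M}}
\newcommand{\csd}{C_{\sigma,d}}
\newcommand{\cb}{I_{\sigma}(\mathbf{X})}
\newcommand{\ecb}{\widehat{I}_{\sigma,n}(\mathbf{X})}
\newcommand{\secb}{\widehat{I}^{\,2}_{\sigma,n}(\mathbf{X})}
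\newcommand{\G}{\mathbb{G}}
\newcommand{\law}{\overset{\mathcal{L}}{\longrightarrow}}

\begin{document}

\title{An Elementary Proof of the Limit Laws of a Copula Based Statistic for Testing Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Limit laws of copula based test statistics are commonly deduced from the weak
convergence of the empirical copula process. Roy, Ghosh, Goswami and Murthy
followed this route for their Gaussian kernel measure of dependency, whose
estimate has a weighted chi-square limit under independence and a normal limit
otherwise. In this article, we prove their theorem without empirical process
theory. One Taylor expansion and one second moment calculation show that the
estimate is the norm of an average of i.i.d.\ bounded vectors, up to an error of
order $1/n$. Both limits then follow from the finite-dimensional central limit
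theorem. The proof needs no smoothness of the copula, identifies the chi-square
weights as the eigenvalues of an explicit operator, and avoids a faulty bound in
the original argument. We also give a short proof of the consistency of the
associated tests.
\end{abstract}

\section{Introduction}

Ranks have long been used to test whether $d\ge2$ continuous random variables are
independent, because the resulting tests are distribution-free.
\citet{hoeffding1948b} built such a test from distribution functions, and
\citet{feuerverger1993} built one from characteristic functions.
\citet{poczos2012} measured dependence by a kernel distance between the copula and
the uniform distribution, and \citet{lin2017} studied copula versions of several
kernel and distance criteria. \citet{roy2019} proposed a normalized Gaussian kernel
distance $\cb$ together with a rank based estimate $\ecb$. Their main large sample
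result, Theorem~5, gives the limit law of $\ecb$ under independence and under fixed
alternatives. (Our references to that article follow its arXiv text.)

Their proof starts from the weak convergence of the empirical copula process in
$\ell^\infty([0,1]^d)$ \citep[see, e.g.,][]{fermanian2004,tsukahara2005,segers2012},
and so it assumes that the copula has continuous partial derivatives. It continues
with Hadamard differentiability, the functional delta method and a series expansion
of a Gaussian process. Other methods are available for statistics of this kind.
\citet{vaart2007} and \citet{radulovic2017} used the theory of Donsker classes to
show that smoothness of the integrands can replace smoothness of the copula.
\citet{bahraoui2018} reduced goodness-of-fit statistics based on characteristic
functions of ranks to degenerate $V$-statistics of order four. For the null law of a
rank version of joint distance covariance, \citet{niu2022} proved a combinatorial
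central limit theorem by Stein's method. \citet{alquier2023} bounded the effect of
ranking on a kernel distance by a Taylor expansion, but turned to the empirical
copula process for limit laws. Recently, \citet{baringhaus2026} avoided smoothness
assumptions for $d=2$ by working with different statistics, the pattern frequencies.

In this article, we give a direct proof of Theorem~5 of \citet{roy2019}. The
Gaussian kernel distance is an $L^2$ distance between characteristic functions, and
this allows us to control the whole effect of ranking through the inequality
$|e^{\sqrt{-1}\,t}-1-\sqrt{-1}\,t|\le t^2/2$. Apart from basic probability and
calculus, we use three textbook results: the uniqueness theorem for Fourier
transforms, the spectral theorem for compact self-adjoint operators, and the central
limit theorem for i.i.d.\ vectors in $\mathbb{R}^N$. No result of \citet{roy2019} is
assumed, and neither is any limit theorem for ranks, $V$-statistics or stochastic
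processes.

The individual devices are classical. Expansion of a rank statistic around the
unobserved uniform variables goes back to \citet{chernoff1958}, and
\citet{ruymgaart1972} applied it to tests of independence. The projection step is due
to \citet{hoeffding1948a}, and \citet{hajek1968} combined the two for scores with a
bounded second derivative. Under independence, we truncate an eigenfunction expansion
as in \citet{gregory1977} and \citet[Sec.~5.5.2]{serfling1980}. Under alternatives, we
linearize a Hilbert space norm as in \citet{baringhaus2017}. Our contribution is to
show that, when the expansion is made inside the norm rather than on the squared
statistic, these devices give the complete theorem in about two pages.

Section~2 recalls the measure and writes it as a norm. Section~3 contains the linear
approximation on which the proof rests. In Section~4, we state the limit laws, match
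their constants with the original ones, and treat consistency. Section~5 compares the
two proofs. The proofs are collected in the Appendix.

\section{The measure of dependency}

Throughout, $\Xvec=(X_1,\ldots,X_d)$, $d\ge2$, has continuous marginal distribution
functions $F_1,\ldots,F_d$. Its copula $\cx$ is the law of
$\Uvec=(F_1(X_1),\ldots,F_d(X_d))$, whose coordinates are uniform on $[0,1]$. Let
$\Pi$ be the uniform law on $[0,1]^d$, and let $\mx$ be the law of $(V,\ldots,V)$ for
$V$ uniform on $[0,1]$. The $X_j$'s are independent exactly when $\cx=\Pi$. We use one
symbol for a law and its distribution function, $|\cdot|$ for the Euclidean norm,
$D_j$ for the $j$th partial derivative, $\ind$ for an indicator and $\iota$ for
$\sqrt{-1}$.

For a bandwidth $\sigma>0$, put
$\ks(\uvec,\vvec)=\exp\{-|\uvec-\vvec|^2/(2\sigma^2)\}$. The measure of
\citet{roy2019} is
\begin{equation}\label{eq:def}
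\cb=\frac{\gs(\cx,\Pi)}{\gs(\mx,\Pi)},\quad\text{where}\quad
\gs^2(P,P')=\iint\ks(\uvec,\vvec)\,d(P-P')(\uvec)\,d(P-P')(\vvec).
\end{equation}
As in their article, $\csd$ stands for $\gs^2(\mx,\Pi)$.

Let $\nu$ be the normal law $\mathcal{N}_d(\mathbf{0},\sigma^{-2}\mathbf{I})$. We
regard the complex valued functions in $L^2(\nu)$ as a real Hilbert space
$\mathcal{H}$, with inner product
$\langle f_1,f_2\rangle=\mathrm{Re}\int f_1\overline{f_2}\,d\nu$ and norm
$\|\cdot\|$. For $\uvec,\xvec\in\Rd$, define two elements of $\mathcal{H}$ by
\[
\varphi(\uvec):\wvec\mapsto e^{\iota\wvec^\top\uvec},\qquad
\dot\varphi(\uvec,\xvec):\wvec\mapsto\iota\,(\wvec^\top\xvec)\,e^{\iota\wvec^\top\uvec}.
\]
For a finite signed measure $\mu$, the element $\varphi_\mu=\int\varphi\,d\mu$ is its
Fourier transform. The following lemma lists all that we need to know about the
kernel. Part~(a) is the familiar representation that also underlies Theorem~1 of
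\citet{roy2019}.

\begin{lemma}\label{lem:kernel}
\begin{enumerate}
\item[(a)] We have $\langle\varphi(\uvec),\varphi(\vvec)\rangle=\ks(\uvec,\vvec)$.
Hence $\iint\ks\,d\mu\,d\mu=\|\varphi_\mu\|^2$, and this is positive unless $\mu=0$.
In particular, $\gs(P,P')=\|\varphi_P-\varphi_{P'}\|$ and $\csd>0$.
\item[(b)] For all $\uvec,\xvec\in\Rd$,
\[
\|\varphi(\uvec+\xvec)-\varphi(\uvec)\|\le\|\dot\varphi(\uvec,\xvec)\|=\frac{|\xvec|}{\sigma},
\qquad
\|\varphi(\uvec+\xvec)-\varphi(\uvec)-\dot\varphi(\uvec,\xvec)\|\le\frac{|\xvec|^2}{\sigma^2}.
\]
\end{enumerate}
\end{lemma}

\section{Estimation of the measure}

Consider a random sample $\Xvec^{(1)},\ldots,\Xvec^{(n)}$, $n\ge2$, from the law of
$\Xvec$, and let $\Uvec^{(1)},\ldots,\Uvec^{(n)}$ be the corresponding copies of
$\Uvec$. Let $\Yvec^{(i)}$ be the vector of coordinate-wise ranks of $\Xvec^{(i)}$
divided by $n$, and let $\cxn$ be the empirical law of
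$\Yvec^{(1)},\ldots,\Yvec^{(n)}$. Write $\Pi_n$ for the uniform law on the grid
$\{1/n,\ldots,n/n\}^d$ and $\mx_n$ for the uniform law on the diagonal of this grid.
The estimate is
\[
\ecb=\gs(\cxn,\Pi_n)/\gs(\mx_n,\Pi_n).
\]

The difficulty is that the $\Yvec^{(i)}$'s are dependent. To describe the effect of
ranking, for $\uvec,\vvec\in[0,1]^d$, let $\evec(\uvec,\vvec)$ be the vector with
coordinates $e_j(\uvec,\vvec)=\ind[v_j\le u_j]-u_j$. Since $\Uvec$ has uniform
marginals,
\begin{equation}\label{eq:e}
|\evec(\uvec,\vvec)|\le\sqrt d\quad\text{and}\quad\E\,\evec(\uvec,\Uvec)=\mathbf{0}.
\end{equation}
For a continuously differentiable function $f$, define
\begin{equation}\label{eq:Lambda}
\Lambda f(\vvec)=f(\vvec)-\E f(\Uvec)+\sum_{j=1}^d\E\big[D_jf(\Uvec)\,e_j(\Uvec,\vvec)\big].
\end{equation}
Applying $\Lambda$ to $\uvec\mapsto e^{\iota\wvec^\top\uvec}$ for each $\wvec$, we get
the $\mathcal{H}$-valued function
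\[
\psi(\vvec)=\varphi(\vvec)-\varphi_{\cx}+\E\,\dot\varphi\big(\Uvec,\evec(\Uvec,\vvec)\big).
\]
By \eqref{eq:e} and Lemma~\ref{lem:kernel}(b), $\psi$ is bounded and
$\E\psi(\Uvec)=0$. The next lemma is the main step of our proof. It holds for every
copula and every sample size.

\begin{lemma}\label{lem:linear}
Put $L=\sqrt d/\sigma$. Then
\begin{enumerate}
\item[(a)] $\|\varphi_{\Pi_n}-\varphi_\Pi\|\le L/n$ and
$\|\varphi_{\mx_n}-\varphi_{\mx}\|\le L/n$;
\item[(b)] $\displaystyle
\E\,\Big\|\varphi_{\cxn}-\varphi_{\cx}-\frac1n\sum_{i=1}^n\psi(\Uvec^{(i)})\Big\|
\le\frac{L^2+5L}{n}$.
\end{enumerate}
\end{lemma}

\section{Test of independence based on $\ecb$}

The test rejects $H_0:\cx=\Pi$ when $\ecb$ is large. Under $H_0$, the operator
$\Lambda$ simply removes the additive part of a function, in line with the
decomposition of \citet{deheuvels1981}. To state this, let $\mathcal{S}$ be the closed
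subspace of the real space $L^2(\Pi)$ consisting of all functions that are orthogonal
to every function of a single coordinate. Let $Q$ be the orthogonal projection onto
$\mathcal{S}$, and define $K:\mathcal{S}\to\mathcal{S}$ by
\[
Ka=Q\int_{[0,1]^d}\ks(\cdot,\vvec)\,a(\vvec)\,d\vvec .
\]

\begin{lemma}\label{lem:null}
\begin{enumerate}
\item[(a)] If $\cx=\Pi$, then $\Lambda f=Qf$ for every real, continuously
differentiable $f$.
\item[(b)] The space $\mathcal{S}$ has an infinite orthonormal basis $a_1,a_2,\ldots$
with $Ka_m=\tau_ma_m$ and $\tau_m>0$ for all $m$.
\end{enumerate}
\end{lemma}

We can now state the limit laws.

\begin{theorem}\label{thm:main}
Let $\Xvec$ have continuous marginals and an arbitrary copula $\cx$, and fix
$\sigma>0$.
\begin{enumerate}
\item[(a)] If $\cx=\Pi$, then $n\secb\law\sum_{m=1}^\infty\lambda_mZ_m^2$. Here
$Z_1,Z_2,\ldots$ are independent standard normal variables, and the weights
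$\lambda_m=\tau_m/\csd$ are positive and summable.
\item[(b)] If $\cx\ne\Pi$, then $\sqrt n\,(\ecb-\cb)\law\mathcal{N}(0,\delta^2)$, where
\[
\delta^2=\frac{\E[\{\Lambda g(\Uvec)\}^2]}{\csd^2\,I_\sigma^2(\Xvec)}
\quad\text{and}\quad
g(\uvec)=\int\ks(\uvec,\vvec)\,d(\cx-\Pi)(\vvec).
\]
\end{enumerate}
\end{theorem}

The value $\delta^2=0$ is allowed. It occurs, for example, when $\cx=\mx$, since then
$\ecb=\cb=1$.

\citet{roy2019} assume that $\cx$ has continuous partial derivatives, and they express
the constants through the Gaussian process
\[
\G_{\cx}(\uvec)=\mathbb{B}(\uvec)-\sum_{j=1}^dD_j\cx(\uvec)\,\mathbb{B}(1,\ldots,1,u_j,1,\ldots,1),
\]
where $\mathbb{B}$ is the $\cx$-Brownian bridge, with covariance
$\cx(\uvec\wedge\vvec)-\cx(\uvec)\cx(\vvec)$. Their $\delta^2$ has the same
denominator as ours. Its numerator is the variance of $\int g\,d\G_{\cx}$, written as
$\iint g(\uvec)g(\vvec)\,\E[d\G_{\cx}(\uvec)\,d\G_{\cx}(\vvec)]$. Their weights, before
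normalization by $\csd$, are $b\beta_m$. Here $b=(\sqrt{2/\pi}/\sigma)^d$, and the
$\beta_m$'s are the non-zero eigenvalues of the covariance operator on $L^2(\Rd)$ of
the process $W(\wvec)=\int k_{\sigma/\sqrt2}(\uvec,\wvec)\,d\G_\Pi(\uvec)$.\footnote{We
correct two misprints. Their text has $\cx(\uvec)\wedge\cx(\vvec)$ in place of
$\cx(\uvec\wedge\vvec)$, and it multiplies the weights by $\csd$ where the definition
of $\ecb$ requires division.}

The paths of $\G_{\cx}$ need not have bounded variation, so these integrals are
understood through integration by parts \citep[cf.][]{radulovic2017}. The integrands
are Schwartz functions on $\Rd$, and for such an $f$ this means
\begin{equation}\label{eq:parts}
\int f\,dG=\int_{\Rd}G(\bar\uvec)f^*(\uvec)\,d\uvec,\qquad f^*=(-1)^dD_1\cdots D_df,
\end{equation}
where $\bar\uvec$ is the point of $[0,1]^d$ nearest to $\uvec$. The right side is
continuous in $G$ for the supremum norm. Since
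$f(\vvec)=\int\ind[\vvec\le\uvec]f^*(\uvec)\,d\uvec$, it equals the usual integral when
$G$ is the distribution function of a finite signed measure on $(0,1]^d$. The following
lemma shows that our constants are the original ones, so that Theorem~\ref{thm:main}
contains Theorem~5 of \citet{roy2019} in full. It plays no part in proving convergence.

\begin{lemma}\label{lem:match}
If $\cx$ has continuous partial derivatives, then for all real Schwartz functions $f$
and $\tilde f$,
\[
\E\Big[\int f\,d\G_{\cx}\int\tilde f\,d\G_{\cx}\Big]
=\E\big[\Lambda f(\Uvec)\,\Lambda\tilde f(\Uvec)\big].
\]
Consequently, the two expressions for $\delta^2$ agree, and the sequences $(b\beta_m)$
and $(\tau_m)$ coincide up to order.
\end{lemma}

For completeness, we also recover Theorems~6--8 of \citet{roy2019}, which concern
consistency. The null law of the ranks does not depend on the marginals, and cut-offs
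and $p$-values are computed from it. The multi-scale tests use a fixed number $q$ of
bandwidths. Two of them reject for large values of $T_{Sum}$ and $T_{Max}$, the sum and
the maximum of the $q$ estimates. The third, based on the false discovery rate (FDR),
rejects at level $\alpha$ if the $i$th smallest of the $q$ $p$-values is below
$i\alpha/q$ for some $i$.

\begin{theorem}\label{thm:consistent}
Let $\Xvec$ have continuous marginals.
\begin{enumerate}
\item[(a)] If $\sigma_n\to\sigma\in(0,\infty)$, then
$\widehat I_{\sigma_n,n}(\Xvec)\to\cb$ almost surely.
\item[(b)] Suppose that $\cx\ne\Pi$ and that the bandwidths are non-random and converge
to limits in $(0,\infty)$. Then, at every level $\alpha\in(0,1)$, the single bandwidth
test and the three multi-scale tests have power tending to $1$.
\end{enumerate}
\end{theorem}

\section{Discussion}

In this article, we have derived both limit laws of $\ecb$ from one finite sample
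approximation, Lemma~\ref{lem:linear}. It takes the place of the empirical copula
process and the functional delta method. The proof of Theorem~\ref{thm:main} involves
no supremum of a random function, and convergence in law is used only in finite
dimensions. This also distinguishes it from a proof through \citet{vaart2007} or
\citet{radulovic2017}, to whom the removal of smoothness assumptions on the copula
should be credited.

Working with norms instead of their squares has a further benefit. Lemma~L2 of
\citet{roy2019} asserts that $\Delta_n(P)=\gs^2(\Pi_n,P)-\gs^2(\Pi,P)$ is $O(n^{-2})$
along any sequence of laws $P$ on $[0,1]^d$. This rate is not correct. Take the point
masses $P_0$ and $P_1$ at $(0,\ldots,0)$ and $(1,\ldots,1)$. Then
$\Delta_n(P_0)-\Delta_n(P_1)=2(s_n^d-t_n^d)$, where $s_n$ and $t_n$ are the left and
right Riemann sums of $e^{-x^2/(2\sigma^2)}$ on $[0,1]$. As
$s_n-t_n=(1-e^{-1/(2\sigma^2)})/n$, the difference has exact order $1/n$. A bound of
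that order is not enough under $H_0$, where $\Delta_n(\cxn)$ is multiplied by $n$. Our
argument multiplies the discretization error only by $\sqrt n$, so the crude bound of
Lemma~\ref{lem:linear}(a) suffices.

The method has its limits. It uses the independence of the observations and the second
order bound in Lemma~\ref{lem:kernel}(b). So, as it stands, it does not cover serially
dependent data or non-smooth kernels such as the one behind distance covariance. Our
limit laws are also for fixed $d$ and $\sigma$. Since the bounds in
Lemma~\ref{lem:linear} are explicit in both, they may be a starting point for studying
shrinking bandwidths.

\section*{Appendix}

\begin{proof}[\bf Proof of Lemma~\ref{lem:kernel}]
(a) The characteristic function of $\nu$ gives
$\int e^{\iota\wvec^\top(\uvec-\vvec)}\,d\nu(\wvec)=\ks(\uvec,\vvec)$. The formula for
$\|\varphi_\mu\|^2$ follows by Fubini's theorem. If $\|\varphi_\mu\|=0$, the continuous
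function $\varphi_\mu$ vanishes everywhere, because $\nu$ has a positive density. Then
$\mu=0$ by the uniqueness theorem for Fourier transforms.

(b) Apply $|e^{\iota t}-1|\le|t|$ and $|e^{\iota t}-1-\iota t|\le t^2/2$ with
$t=\wvec^\top\xvec$. Under $\nu$, this variable has second moment $|\xvec|^2/\sigma^2$
and fourth moment $3|\xvec|^4/\sigma^4$, and $\sqrt3/2<1$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:linear}]
(a) Round each coordinate up to a multiple of $1/n$. This map carries $\Pi$ to $\Pi_n$
and $\mx$ to $\mx_n$, and it moves each point by at most $\sqrt d/n$. Now use the first
bound in Lemma~\ref{lem:kernel}(b).

(b) Almost surely, there are no ties in any coordinate of the $\Uvec^{(i)}$'s, and they
have the same ranks as the $\Xvec^{(i)}$'s. Hence
\[
\Yvec^{(i)}-\Uvec^{(i)}=\frac1n\sum_{l=1}^n\evec(\Uvec^{(i)},\Uvec^{(l)}).
\]
Given $\Uvec^{(i)}$, the term with $l=i$ is constant, while the other terms are
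independent and centered by \eqref{eq:e}. So all cross products have mean zero, and
$\E|\Yvec^{(i)}-\Uvec^{(i)}|^2\le d/n$. Put
$h(\uvec,\vvec)=\dot\varphi(\uvec,\evec(\uvec,\vvec))$. Since $\dot\varphi$ is linear in
its second argument, the second bound in Lemma~\ref{lem:kernel}(b) gives
\[
\varphi_{\cxn}=\frac1n\sum_{i}\varphi(\Yvec^{(i)})
=\frac1n\sum_i\varphi(\Uvec^{(i)})+\frac1{n^2}\sum_{i,l}h(\Uvec^{(i)},\Uvec^{(l)})+R_n,
\qquad\E\|R_n\|\le\frac{L^2}{n}.
\]
Let $r(\uvec,\vvec)=h(\uvec,\vvec)-\E h(\Uvec,\vvec)$ and
$r_{il}=r(\Uvec^{(i)},\Uvec^{(l)})$. By the definition of $\psi$, the last display
becomes
\[
\varphi_{\cxn}-\varphi_{\cx}-\frac1n\sum_i\psi(\Uvec^{(i)})=R_n+\frac1{n^2}\sum_{i,l}r_{il}.
\]
From \eqref{eq:e}, we have $\|r\|\le2L$ and $\E r(\uvec,\Uvec)=0$. By construction, we
also have $\E r(\Uvec,\vvec)=0$. Suppose that $i\ne l$, $i'\ne l'$ and
$\{i,l\}\ne\{i',l'\}$. Then some index occurs exactly once among the four, and
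integrating first over the corresponding observation gives
$\E\langle r_{il},r_{i'l'}\rangle=0$. At most $2n^2$ quadruples remain, so
\[
\E\,\Big\|\sum_{i\ne l}r_{il}\Big\|^2\le2n^2(2L)^2\le(3nL)^2 .
\]
The $n$ terms with $i=l$ have total norm at most $2nL$. Therefore
$\E\|\sum_{i,l}r_{il}\|\le5nL$, which proves the bound.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:null}]
(a) Let $\bar f=\int f\,d\Pi$, and let $f_j(t)$ be the integral of $f$ over the other
coordinates when $u_j=t$. Integration by parts gives
\[
\E[D_jf(\Uvec)\,e_j(\Uvec,\vvec)]=\int_0^1f_j'(t)\,(\ind[v_j\le t]-t)\,dt=\bar f-f_j(v_j).
\]
Thus $\Lambda f(\vvec)=f(\vvec)-\bar f-\sum_j\{f_j(v_j)-\bar f\}$. Integrating this over
all coordinates but one gives zero, so $\Lambda f\in\mathcal{S}$. Also, $f-\Lambda f$ is
a sum of functions of single coordinates, so it is orthogonal to $\mathcal{S}$.

(b) The space $\mathcal{S}$ is infinite-dimensional, since it contains
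$\cos(2\pi mu_1)\cos(2\pi u_2)$ for every integer $m\ge1$. As $\ks$ is bounded and
symmetric, $K$ is compact and self-adjoint. By the spectral theorem, $\mathcal{S}$ has
an orthonormal basis of eigenfunctions $a_m$ of $K$. The eigenvalues
$\tau_m=\iint\ks(\uvec,\vvec)a_m(\uvec)a_m(\vvec)\,d\uvec\,d\vvec$ are positive by
Lemma~\ref{lem:kernel}(a).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Put $c=\csd^{1/2}$, $\theta=\varphi_{\cx}-\varphi_\Pi$ and
$S_n=n^{-1/2}\sum_i\psi(\Uvec^{(i)})$. Then $\cb=\|\theta\|/c$, and
$\E\|S_n\|^2=\E\|\psi(\Uvec)\|^2<\infty$. By Lemma~\ref{lem:linear} and the triangle
inequality, the denominator of $\ecb$ is within $2L/n$ of $c$. Its numerator is at most
$2$, and differs from $\|\theta+n^{-1/2}S_n\|$ by at most $(L^2+6L)/n$ in mean absolute
value. Hence
\begin{equation}\label{eq:key}
\ecb=c^{-1}\,\|\theta+n^{-1/2}S_n\|+O_P(1/n).
\end{equation}

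\noindent\underline{Part (a).}
Here $\theta=0$, so $\sqrt n\,\ecb=\|S_n\|/c+o_P(1)$. Define
$\xi_m=\int a_m\varphi\,d\Pi\in\mathcal{H}$. By Lemmas~\ref{lem:kernel}(a)
and~\ref{lem:null}(b), the $\xi_m$'s are orthogonal, with $\|\xi_m\|^2=\tau_m$. Fix
$\wvec$ and apply Lemma~\ref{lem:null}(a) to the real and imaginary parts of
$\uvec\mapsto e^{\iota\wvec^\top\uvec}$. It shows that $\uvec\mapsto\psi(\uvec)(\wvec)$
has the orthonormal expansion $\sum_m\xi_m(\wvec)\,a_m(\uvec)$. Let
$\psi_N(\uvec)=\sum_{m\le N}a_m(\uvec)\,\xi_m$. Parseval's identity, integrated with
respect to $\nu$, gives
\[
\E\|\psi(\Uvec)-\psi_N(\Uvec)\|^2=\sum_{m>N}\tau_m=:\epsilon_N^2 .
\]
The case $N=0$ shows that $\sum_m\tau_m<\infty$, so $\epsilon_N\to0$.

Let $S_{n,N}=n^{-1/2}\sum_i\psi_N(\Uvec^{(i)})$. The variables $a_m(\Uvec)$ are centered
and orthonormal. So $\E\|S_n-S_{n,N}\|^2=\epsilon_N^2$ for all $n$, and the central
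limit theorem in $\mathbb{R}^N$ yields
\[
\|S_{n,N}\|^2=\sum_{m\le N}\tau_m\Big\{\frac1{\sqrt n}\sum_ia_m(\Uvec^{(i)})\Big\}^2
\law\sum_{m\le N}\tau_mZ_m^2 .
\]
Write $\rho_N=(\sum_{m\le N}\tau_mZ_m^2)^{1/2}$ for $N\le\infty$, and note that
$\E(\rho_\infty-\rho_N)^2\le\E(\rho_\infty^2-\rho_N^2)=\epsilon_N^2$. For every bounded
$1$-Lipschitz function $\chi$ on $\mathbb{R}$, it follows that
\[
\limsup_{n\to\infty}\big|\E\chi(\|S_n\|)-\E\chi(\rho_\infty)\big|\le2\epsilon_N .
\]
Letting $N\to\infty$, we get $\|S_n\|\law\rho_\infty$, and so
$n\secb\law\rho_\infty^2/c^2$.

\medskip
\noindent\underline{Part (b).}
Here $\theta\ne0$ and $g(\uvec)=\langle\theta,\varphi(\uvec)\rangle$, by
Lemma~\ref{lem:kernel}(a). Lemma~\ref{lem:kernel}(b) then gives
$\sum_jx_jD_jg(\uvec)=\langle\theta,\dot\varphi(\uvec,\xvec)\rangle$, so that
$\langle\theta,\psi(\vvec)\rangle=\Lambda g(\vvec)$. By the univariate central limit
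theorem, $\langle\theta,S_n\rangle\law\mathcal{N}(0,\E[\{\Lambda g(\Uvec)\}^2])$. Since
$\|S_n\|=O_P(1)$,
\[
\sqrt n\,\big(\|\theta+n^{-1/2}S_n\|-\|\theta\|\big)
=\frac{2\langle\theta,S_n\rangle+n^{-1/2}\|S_n\|^2}{\|\theta+n^{-1/2}S_n\|+\|\theta\|}
=\frac{\langle\theta,S_n\rangle}{\|\theta\|}+o_P(1).
\]
The result follows from \eqref{eq:key}, because $c\,\|\theta\|=\csd\,\cb$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:match}]
For $\vvec\in(0,1)^d$, put
\[
\zeta_{\vvec}(\uvec)=\ind[\vvec\le\uvec]-\cx(\uvec)-\sum_{j}D_j\cx(\uvec)\,e_j(\uvec,\vvec).
\]
The process $\ind[\Uvec\le\uvec]-\cx(\uvec)$ has the covariance of $\mathbb{B}$, so the
bounded centered process $\zeta_{\Uvec}$ has the covariance of $\G_{\cx}$. By
\eqref{eq:parts} and Fubini's theorem, it is enough to show that
$\int f\,d\zeta_{\vvec}=\Lambda f(\vvec)$.

The first two terms of $\zeta_{\vvec}$ contribute $f(\vvec)-\E f(\Uvec)$. For the term
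with $j=1$, write $\uvec=(t,\yvec)$, $\Uvec=(U_1,\Uvec')$ and
$\eta(t)=\ind[v_1\le t]-t$. Since $\eta(0)=\eta(1)=0$, only $0<t<1$ contributes to
\eqref{eq:parts}. From $\cx(t,\bar\yvec)=\int_0^t\pr(\Uvec'\le\yvec\mid U_1=s)\,ds$, we
get $D_1\cx(t,\bar\yvec)=\pr(\Uvec'\le\yvec\mid U_1=t)$ for almost all such $(t,\yvec)$.
Moreover, $\int\ind[\xvec\le\yvec]f^*(t,\yvec)\,d\yvec=-D_1f(t,\xvec)$ for
$\xvec\in\mathbb{R}^{d-1}$. So this term contributes
\begin{align*}
-\int_0^1\eta(t)\int_{\mathbb{R}^{d-1}}\pr(\Uvec'\le\yvec\mid U_1=t)\,f^*(t,\yvec)\,d\yvec\,dt
&=\int_0^1\eta(t)\,\E[D_1f(t,\Uvec')\mid U_1=t]\,dt\\
&=\E[D_1f(\Uvec)\,e_1(\Uvec,\vvec)].
\end{align*}
The same calculation applies to each $j$, and the total is \eqref{eq:Lambda}. Taking
$f=\tilde f=g$ gives the assertion about $\delta^2$.

Now let $\cx=\Pi$ and $f_{\wvec}=k_{\sigma/\sqrt2}(\cdot,\wvec)$. Define the
Hilbert--Schmidt operator $A:\mathcal{S}\to L^2(\Rd)$ by
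$Aa(\wvec)=\int af_{\wvec}\,d\Pi=\int a\,Qf_{\wvec}\,d\Pi$. The kernel of $AA^*$ is
$\int Qf_{\wvec}\,Qf_{\wvec'}\,d\Pi$, and this equals $\E[W(\wvec)W(\wvec')]$ by the
identity just proved and Lemma~\ref{lem:null}(a). On the other hand, the Gaussian
integral $b\int f_{\wvec}(\uvec)f_{\wvec}(\vvec)\,d\wvec=\ks(\uvec,\vvec)$ shows that
$bA^*A=K$. Finally, $AA^*$ and $A^*A$ have the same non-zero eigenvalues, with the same
multiplicities.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:consistent}]
(a) Apply the strong law of large numbers to a countable dense set of continuous
functions on $[0,1]^d$. It shows that, almost surely, the empirical law of the
$\Uvec^{(i)}$'s converges weakly to $\cx$. The univariate Glivenko--Cantelli theorem
gives $\max_{i\le n}|\Yvec^{(i)}-\Uvec^{(i)}|\to0$ almost surely, so $\cxn$ has the same
weak limit. Also, $\Pi_n\to\Pi$ and $\mx_n\to\mx$ weakly. Products of weakly convergent
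laws converge weakly, and $k_{\sigma_n}\to\ks$ uniformly on $[0,1]^{2d}$. By
\eqref{eq:def}, the numerator and the denominator of $\widehat I_{\sigma_n,n}(\Xvec)$
therefore converge almost surely to $\gs(\cx,\Pi)$ and $\gs(\mx,\Pi)>0$.

(b) Let $T_n$ be a single estimate, $T_{Sum}$ or $T_{Max}$. By part~(a) and
Lemma~\ref{lem:kernel}(a), $T_n$ converges almost surely to some $t>0$ under the given
alternative, and to $0$ under $H_0$. Thus $\pr_{H_0}(T_n\ge t/2)\to0$. So the cut-off is
eventually at most $t/2$, and under the alternative the $p$-value tends to $0$ almost
surely. This proves the claim for the tests based on $T_n$. The FDR test rejects
whenever one of its $p$-values is below $\alpha/q$, so its power also tends to $1$.
\end{proof}

\end{document}
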